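# Weak Persistence versus Exactness on Submodular Energies in Higher Order MRF-MAP Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Cuts (AC) of Arora et al. [2] offers two guarantees for 2-label MRF-MAP problems with cliques of fixed size $k$. It is exact when every clique potential is submodular, and its output is weakly persistent otherwise. An energy can be minimized in polynomial time as soon as the *sum* of its potentials is submodular, so one may hope to extend the first guarantee to all such energies. We show that, unless P = NP, this is incompatible with the second guarantee for $k\ge5$: no weakly persistent polynomial time algorithm can label even one pixel of every submodular energy. When hard order constraints between pixels are allowed, we find the exact threshold. The two guarantees can be combined for $k\le3$ and, unless P = NP, for no $k\geq 4$. We also prove unconditional bounds. Minimizing submodular energies on $n$ pixels needs linear programs of size $2^{n^{\Omega(1)}}$ for $k=4$, and semidefinite programs of that size for $k=5$. The case of general algorithms for $k=4$ without order constraints remains open.

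## 1. Introduction

Guarantees for polynomial time inference in 2-label MRF-MAP problems are mainly of two kinds. The first is exactness on a class of inputs. Generic Cuts [1], for example, finds the optimum when all clique potentials are submodular. The second is weak persistence: on every input the algorithm labels some of the pixels, possibly none, and these labels extend to an optimal labeling. Roof duality [13] has this property for pairwise energies. It has been extended to higher order cliques by Kolmogorov [17], Kahl and Strandmark [15] and Shekhovtsov [24]. AC [2] is designed to give both guarantees for every fixed clique size.

The exactness guarantee of AC depends on how the energy is split into potentials. A sum of non-submodular potentials can be submodular, and it can then be minimized in polynomial time [23]. Such an energy even has an exact submodular relaxation [17]. It is therefore natural to look for an improvement of AC that stays weakly persistent on all inputs and solves every submodular energy. Running a general submodular minimization algorithm does not achieve this, because its answer cannot be trusted on other inputs.

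We show in this paper how far such an improvement can go.

1. **Weak persistence (Theorem 6.1).** Assume P ≠ NP. For $k\ge5$, every weakly persistent polynomial time algorithm labels no pixel at all on some submodular energy. If constraints $s_p\le s_q$ between labels are allowed, the same holds for $k\ge4$, whereas for $k\le3$ both guarantees can be met.
2. **Dual bounds (Corollary 6.2).** Assume P ≠ NP, and consider non-negative potentials with $k=5$. No polynomial time lower bound that is valid on all inputs is within a constant factor of the optimum on all submodular inputs.
3. **Relaxations (Section 7).** There are submodular energies with $k=4$ and no order constraints that defeat every submodular relaxation made of submodular terms on at most $\frac15(n/\ln n)^{1/5}$ pixels. For $k\le 3$, terms on three pixels suffice. The bounds on the size of linear and semidefinite programs follow with the help of the lifting theorems of [19] and the recent preprint [18]. These results need no complexity assumption.

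The closest earlier work concerns recognition. Submodularity can be tested in polynomial time for cubic polynomials [4], and the test is coNP-complete from degree four on [6, 11]. Deza and Hall [7] study sum of squares certificates of submodularity and give quartics that need high degree. These results do not settle our question, since an algorithm may minimize an energy without learning whether it is submodular. Raghavan and Spinrad [21] studied this distinction for graph classes under the name *robust algorithms*, and gave a robust algorithm for a class whose recognition is NP-hard. Živný, Cohen and Jeavons [26] showed that some submodular 4-clique potentials cannot be expressed by graph cuts. Such potentials are still solved exactly by [1]. We know of no earlier hardness result for robust submodular minimization, and we do not rely on any proof in [2].

Our energies consist of a parity term and a weak Ising term. The parity term is built so that it stays hard to satisfy after any two pixels of a clique are revealed. If the underlying instance has no good solution, the Ising term then dominates every second difference and the energy is submodular. Combining independent tests by multiplying their signs is a standard device, used for example by Chan [5]. Decoding monotone functions through a junta theorem goes back to Dinur and Safra [9].

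Section 2 fixes definitions and Section 3 develops the parity test framework. Sections 4 and 5 give the constructions for cliques of size five and four. Section 6 draws the consequences for weak persistence. Section 7 contains the unconditional bounds.

## 2. Energies and Guarantees

Pixels take labels in $\{-1,+1\}$. An *energy* is a function
$$W(s)=\sum_{c}W_c(s_c),$$
where each potential $W_c$ is a table of rationals on a clique $c$ of at most $k$ pixels. The clique size $k$ is a constant.

An *ordered energy* also has a partial order $\preceq$ on the pixels. A labeling is *feasible* if $s_p\le s_q$ whenever $p\preceq q$. These constraints are submodular pairwise potentials with values in $\{0,\infty\}$. An energy is *unconstrained* if the order is trivial. Minima and maxima are always taken over feasible labelings.

The energy is *submodular* if
$$W(s\wedge t)+W(s\vee t)\le W(s)+W(t)$$
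for all feasible $s,t$. An algorithm is *weakly persistent* if, on every input, it returns a partial labeling that extends to a minimizer.

For $s_p=s_q=-1$, let $s^{[p]}$, $s^{[q]}$ and $s^{[pq]}$ be obtained by raising the indicated labels to $+1$. Put
$$\Delta_{pq}W(s)=W(s^{[pq]})+W(s)-W(s^{[p]})-W(s^{[q]}).$$
The following criterion is standard.

**Lemma 2.1.** *$W$ is submodular if and only if $\Delta_{pq}W(s)\le0$ whenever $p\ne q$, $s_p=s_q=-1$, and $s,s^{[p]},s^{[q]}$ are feasible.*

*Proof.* Necessity is immediate. For sufficiency, take feasible $s,t$. List the sets $A=\{p:s_p>t_p\}$ and $B=\{q:t_q>s_q\}$ so that pixels larger under $\preceq$ come first. Let $z^{ij}$ be $s\wedge t$ with the first $i$ pixels of $A$ and the first $j$ pixels of $B$ raised. The labelings $z^{i0}$ and $z^{0j}$ are feasible, and hence so is $z^{ij}=z^{i0}\vee z^{0j}$. Summing the second differences over all squares of this grid gives $W(s\vee t)+W(s\wedge t)-W(s)-W(t)\le0$. ∎

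## 3. Parity Test Framework

Write $s^c=\prod_{p\in c}s_p$. A *test* is a probability distribution on pairs $(c,b)$, where $c$ is a set of exactly $k$ pixels and $b\in\{-1,+1\}$. Its *bias* is $\beta(s)=\mathbb E[b\,s^c]$. For $p\neq q$ let
$$\mu_{pq}=\Pr[p,q\in c],\qquad \beta_{pq}(s)=\mathbb E\big[b\,s^{c\setminus\{p,q\}}\,\mathbf 1(p,q\in c)\big].$$
We call the test *$\varepsilon$-quiet* if $|\beta_{pq}(s)|\le\varepsilon\mu_{pq}$ for all pairs and all feasible $s$. The energy of the test with parameter $\varepsilon$ is
$$W(s)=\mathbb E\Big[\,1-b\,s^c+\varepsilon\sum_{\{p,q\}\subset c}(1-s_ps_q)\Big].\tag{1}$$
It has one non-negative potential for each clique in the support of the test.

**Lemma 3.1.** *For every test and every labeling,*
$$1-\beta(s)\le W(s)\le1-\beta(s)+k(k-1)\varepsilon.\tag{2}$$
*If the test is $\varepsilon$-quiet, then $W$ is submodular and $|\beta(s)|\le\varepsilon$ for every feasible $s$. In particular $\min W\ge1-\varepsilon$.*

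*Proof.* Each of the $\binom k2$ terms $1-s_ps_q$ lies in $[0,2]$, which gives (2). Direct calculation gives
$$\Delta_{pq}W(s)=-4\big(\beta_{pq}(s)+\varepsilon\mu_{pq}\big),$$
so a quiet test has a submodular energy by Lemma 2.1. Finally, $\sum_{\{p,q\}}s_ps_q\beta_{pq}(s)=\binom k2\beta(s)$ and $\sum_{\{p,q\}}\mu_{pq}=\binom k2$. Hence $|\beta(s)|\le\varepsilon$. ∎

In Sections 4 and 5 the pixels are divided into $k$ disjoint *positions*, and the test draws one pixel $p_i$ from each position $i$. By averaging, such a test is $\varepsilon$-quiet under the following condition.

> **(Q)** For every two positions $i,j$ there is a random variable $Z$ that determines $p_i$ and $p_j$ and satisfies $\big|\mathbb E\big[b\prod_{l\ne i,j}s_{p_l}\mid Z\big]\big|\le\varepsilon$ for every feasible $s$.

## 4. Construction for Cliques of Size Five

A *3-XOR system* consists of equations $x_ux_vx_w=b$ on $N$ variables with values $\pm1$, where $u,v,w$ are distinct. Its *value* is the largest fraction of equations that one assignment satisfies. Håstad [14] proved that, for every $\eta>0$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\frac12+\eta$.

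Draw a random equation and list its variables in random order. This defines the symmetric trilinear form $\Lambda(f,g,h)=\mathbb E[b\,f(u)g(v)h(w)]$.

**Lemma 4.1.** *If the value is at most $\frac12+\eta$, then $|\Lambda(f,g,h)|\le9\eta$ for all $f,g,h\in\{-1,+1\}^N$.*

*Proof.* The polynomial $P(x)=\Lambda(x,x,x)$ is at most $2\eta$ on $\{-1,+1\}^N$. It is odd and multilinear, so $|P|\le2\eta$ on $[-1,1]^N$. With independent uniform signs $\xi_i$,
$$\Lambda(f,g,h)=\tfrac{27}{6}\,\mathbb E\Big[\xi_1\xi_2\xi_3\,P\Big(\tfrac{\xi_1f+\xi_2g+\xi_3h}{3}\Big)\Big],$$
and the bound follows. ∎

The test has five positions. For each of the ten triples $T\subset\{1,\dots,5\}$, independently draw an equation, with right hand side $b_T$. Hand its three variables in random order to the positions in $T$, and let $v_{T,i}$ be the variable given to position $i$. Put
$$p_i=\big(i,(v_{T,i})_{T\ni i}\big),\qquad b=\prod_Tb_T.$$
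Each position lies in six triples, so there are $5N^6$ pixels. There are no order constraints.

**Lemma 4.2.** *If the system has value at least $1-\eta$, then some labeling has bias at least $1-20\eta$. If it has value at most $\frac12+\eta$, then the test is $9\eta$-quiet.*

*Proof.* Given an assignment $x$, label each pixel with the product of the values of its six variables. By independence, the bias is $\Lambda(x,x,x)^{10}$. For an optimal $x$ in the first case this is at least $1-20\eta$.

For the second claim, fix positions $i,j$ and let $T$ be the complementary triple. Let $Z$ consist of the draws for the other nine triples. It determines $p_i$ and $p_j$. Given $Z$, the label at each position $l\in T$ is a function of $v_{T,l}$ alone, and $b$ is $b_T$ times a fixed sign. The conditional expectation in (Q) is therefore $\pm\Lambda(f,g,h)$ for some $f,g,h\in\{-1,+1\}^N$. Apply Lemma 4.1. ∎

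**Theorem 4.3.** *For every $\delta>0$, given an unconstrained energy with non-negative potentials and $k=5$, it is NP-hard to distinguish between*

*(i) $\min W\le\delta$;*

*(ii) $W$ is submodular and $\min W\ge1-\delta$.*

*Proof.* Take a rational $\eta\le\delta/200$ and use (1) with $\varepsilon=9\eta$. The energy is computable in polynomial time. By Lemmas 3.1 and 4.2, value at least $1-\eta$ gives $\min W\le20\eta+20\varepsilon\le\delta$. Value at most $\frac12+\eta$ gives (ii). ∎

## 5. Construction for Cliques of Size Four

When two of four positions are revealed, only a bilinear form remains. Order constraints make such forms hard enough for our purpose. We use two known theorems.

A *unique game* is a distribution on edges $(u,v,\pi)$, where $u\in U$, $v\in V$, the sets $U,V$ are disjoint, and $\pi$ is a permutation of $[R]$. An assignment $\lambda:U\cup V\to[R]$ satisfies an edge if $\pi(\lambda(u))=\lambda(v)$. The value of the game is the largest probability of satisfying a random edge.

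**Fact 5.1** ([8, 16]). *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\delta$.*

This is the usual consequence of the 2-to-1 Games theorem with imperfect completeness. It holds with any constant below $1/2$ in place of $1/3$.

**Fact 5.2** (Austin [3, Theorem 1.1]). *For every $\eta>0$ there is an integer $q$, independent of $R$, with the following property. If $F:[-1,1]^R\to\mathbb R$ is 1-Lipschitz for the $\ell_\infty$ norm, then there is $J\subseteq[R]$ with $|J|\le q$ and $\|F-\mathbb E_JF\|_1<\eta$. Here the measure is uniform, and $\mathbb E_J$ averages over the coordinates outside $J$.*

Fix the constants in this order:
$$\varepsilon=\frac{12^{-6}}{14},\qquad \eta=\frac\varepsilon6,\qquad m=\Big\lceil\frac6\varepsilon\Big\rceil,\qquad q=q(\eta),\qquad \delta=\frac{\varepsilon}{3q^2},\qquad R=R(\delta).$$
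Let $\Omega$ be the set of midpoints of the $m$ equal subintervals of $[-1,1]$. A uniform element of $\Omega$ has mean zero and second moment $\nu=(1-m^{-2})/3\ge1/4$.

**Pixels.** A pixel is a triple $(i,w,S)$. Here $i\in\{1,2,3,4\}$ is its position, $w\in(U\cup V)^3$, and $S\subseteq[R]^3$. The three coordinates of $w$ and of $[R]^3$ are indexed by the three pairs of positions that contain $i$. The order is
$$(i,w,S)\preceq(i,w,S')\quad\text{whenever } S\subseteq S'.$$

**Test.** For each of the six pairs $e=\{i,j\}$ with $i<j$, independently draw an edge $(u_e,v_e,\pi_e)$, a uniform $\sigma_e\in\Omega^R$ and a uniform sign $b_e$.

- Position $i$ receives the vertex $u_e$ and the vector $\sigma_{e,i}=\sigma_e\circ\pi_e$.
- Position $j$ receives the vertex $v_e$ and the vector $\sigma_{e,j}=b_e\sigma_e$.

Let $w_i$ be the triple of vertices received by position $i$. For $a\in[R]^3$ put $\tau_i(a)=\prod_{e\ni i}\sigma_{e,i}(a_e)$. Draw independent uniform thresholds $\theta_1,\dots,\theta_4\in[-1,1]$, and set
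$$p_i=\big(i,\;w_i,\;\{a:\tau_i(a)\ge\theta_i\}\big),\qquad b=\prod_eb_e.$$
Since $R$ and $m$ are constants, there are polynomially many pixels and cliques. Their probabilities are rational and computable in polynomial time.

**Lemma 5.3.** *If the game has value at least $1/3$, then some feasible labeling has bias at least $12^{-6}$.*

*Proof.* Let $\lambda$ satisfy a random edge with probability $\gamma\ge1/3$. Label $(i,w,S)$ by $+1$ exactly when $\lambda(w)\in S$, where $\lambda$ is applied to each coordinate. This labeling is feasible. The mean of $s_{p_i}$ over $\theta_i$ is $\tau_i(\lambda(w_i))$. By independence of the six pairs,
$$\beta(s)=\prod_e\mathbb E\big[b_e\cdot\sigma_e(\pi_e(\lambda(u_e)))\cdot b_e\sigma_e(\lambda(v_e))\big]=(\nu\gamma)^6\ge12^{-6}.\qquad∎$$

**Lemma 5.4.** *If the game has value at most $\delta$, then the test is $\varepsilon$-quiet.*

*Proof.* We verify (Q). Fix a feasible $s$ and two revealed positions. Let $e=\{i,j\}$, with $i<j$, be the other two. Let $Z$ consist of the draws for the five pairs other than $e$, together with the thresholds of the revealed positions. Then $Z$ determines the revealed pixels and the product of the five signs other than $b_e$. Fix a value of $Z$.

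For $u\in U$, let $w(u)$ be the triple at position $i$ when $u_e=u$. Let $t(a)\in[-1,1]$ be the product of the two factors of $\tau_i(a)$ that $Z$ fixes. For $y\in[-1,1]^R$ and $\theta\in\mathbb R$, let $\phi_y(\theta)$ be the label under $s$ of the pixel
$$\big(i,\;w(u),\;\{a:y(a_e)\,t(a)\ge\theta\}\big),$$
and put $F_u(y)=\frac12\int_{-1}^1\phi_y(\theta)\,d\theta$.

We claim that $F_u$ is 1-Lipschitz. Suppose $\|y-y'\|_\infty\le\rho$. The set for $y'$ at threshold $\theta$ is contained in the set for $y$ at threshold $\theta-\rho$. Feasibility of $s$ gives $\phi_{y'}(\theta)\le\phi_y(\theta-\rho)$. Since $|\phi_y|\le1$, shifting the interval of integration by $\rho$ changes the integral by at most $2\rho$. Thus $F_u(y')\le F_u(y)+\rho$, and the claim follows by symmetry.

Define $G_v$ for $v\in V$ in the same way at position $j$, and put $H_v(y)=\frac12(G_v(y)-G_v(-y))$. Both $F_u$ and $H_v$ are 1-Lipschitz with values in $[-1,1]$, and $H_v$ has mean zero. After averaging over $\theta_i$, $\theta_j$ and $b_e$, the conditional expectation in (Q) equals
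$$\pm\,\mathbb E_{(u,v,\pi)}\,\mathbb E_{\sigma\in\Omega^R}\big[F_u(\sigma\circ\pi)\,H_v(\sigma)\big].\tag{3}$$
We can couple $\sigma$ with a uniform $y\in[-1,1]^R$ so that $\|\sigma-y\|_\infty\le1/m$. Replacing $\sigma$ by $y$ therefore changes (3) by at most $2/m$.

Let $J_u$ and $J_v$ be the sets that Fact 5.2 gives for $F_u$ and $H_v$. Call an edge *linked* if $\pi(J_u)\cap J_v\ne\emptyset$. If an edge is not linked, then $(\mathbb E_{J_u}F_u)(y\circ\pi)$ and $(\mathbb E_{J_v}H_v)(y)$ are independent. Both are bounded by 1, and the second has mean zero. Hence
$$\big|\mathbb E_y[F_u(y\circ\pi)H_v(y)]\big|\le2\eta.$$

Now assign to every vertex a uniform element of its set $J$, or an arbitrary value if that set is empty. Each linked edge is satisfied with probability at least $q^{-2}$. So the linked edges have total probability at most $q^2\delta$. Altogether, (3) has absolute value at most $2/m+2\eta+q^2\delta\le\varepsilon$. ∎

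**Theorem 5.5.** *Let $\varepsilon=12^{-6}/14$. Given an ordered energy with $k=4$, it is NP-hard to distinguish between*

*(i) $\min W\le1-2\varepsilon$;*

*(ii) $W$ is submodular and $\min W\ge1-\varepsilon$.*

*Proof.* Apply (1) to the test above. If the game has value at least $1/3$, then Lemma 5.3 and (2) give $\min W\le1-14\varepsilon+12\varepsilon$. If it has value at most $\delta$, then Lemmas 5.4 and 3.1 give (ii). ∎

## 6. Weak Persistence

**Theorem 6.1.**

*(a) For ordered energies with $k\le3$, there is a weakly persistent polynomial time algorithm that labels all pixels of every submodular energy.*

*(b) Consider ordered energies with $k\ge4$, or unconstrained energies with $k\ge5$. If some weakly persistent polynomial time algorithm labels at least one pixel of every submodular energy in the class, then P = NP.*

*Proof.* (a) We extend the recognition argument of [4] to order constraints. Only incomparable pairs $p,q$ occur in Lemma 2.1. For such a pair, the relevant labelings are the feasible $s$ with $s_p=s_q=-1$ and with label $+1$ at every pixel strictly above $p$ or $q$. Since $k\le3$, the function $\Delta_{pq}W$ is affine in $s$. Maximizing it over these labelings is a maximum weight closure problem, solvable by one minimum cut. We can therefore test submodularity in polynomial time. If the test succeeds, minimize $W$ over the lattice of feasible labelings [23]. Otherwise label no pixel.

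(b) Run the algorithm and fix the labels it returns. Also fix the labels that these force through the order constraints. What remains is an energy of the same class on fewer pixels, with the induced order. By weak persistence, each of its minimizers completes the fixed labels to a minimizer of $W$. It is submodular if $W$ is.

Repeat until all pixels are fixed or the algorithm labels nothing. In the first case we know $\min W$. In the second case $W$ is not submodular. Either outcome distinguishes (i) from (ii) in Theorem 5.5 or Theorem 4.3. ∎

A primal dual algorithm supplies a lower bound that is valid on every input. The next result limits all such bounds.

**Corollary 6.2.** *Fix $\alpha>0$ and consider unconstrained energies with non-negative potentials and $k=5$. Suppose a polynomial time algorithm outputs $L\le\min W$ on every input, with $L\ge\alpha\min W$ whenever $W$ is submodular. Then P = NP. If such bounds merely have polynomial size certificates, for a polynomial time verifier that is sound on all inputs, then NP = coNP.*

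*Proof.* Choose $\delta$ with $\alpha(1-\delta)>\delta$ in Theorem 4.3. In case (ii) we get a valid bound $L>\delta$. In case (i) no such bound exists. Case (ii) is the image of the unsatisfiable formulas under the reduction, which gives both statements. ∎

## 7. Primal Dual Relaxations

All energies in this section are unconstrained. Let $L_r(W)$ be the largest $L$ for which $W-L$ is a sum of non-negative functions, each depending on at most $r$ pixels. This is the Sherali–Adams bound of degree $r$. It is non-decreasing in $r$.

The dual program behind AC, equations (7)–(10) of [2], has value at most $L_k(W)$. Indeed, the slacks of its unary and clique constraints sum to $W(s)$ minus the dual objective. The same limit applies to submodular relaxations of the kind used in [2, 15], however their terms are chosen.

**Lemma 7.1.** *Let $g(x,y)=\sum_cg_c(x_c,y_c)$, where each $g_c$ is a real valued submodular function and $|c|\le r$. If $g(s,-s)=W(s)$ for all $s$, then $\min g\le L_r(W)$.*

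*Proof.* The base polytope of a sum of submodular functions is the sum of their base polytopes. Edmonds' min-max theorem [10] therefore gives affine functions $\ell_c(x_c,y_c)\le g_c(x_c,y_c)$ with $\min\sum_c\ell_c=\min g$. The affine function $\sum_c\ell_c-\min g$ is non-negative on the cube, so it is a sum of non-negative functions of one variable. Add the functions $g_c-\ell_c$ and substitute $(x,y)=(s,-s)$. ∎

A submodular energy with $k\le3$ is a sum of submodular functions of at most three pixels [4]. Lemma 7.1 with $g(x,y)=W(x)$ then gives $L_3(W)=\min W$. For $k=4$, no fixed $r$ suffices.

**Theorem 7.2.** *For all large $n$ there is a non-constant submodular energy on $n$ pixels with $k=4$ such that, for $r=\lfloor\frac15(n/\ln n)^{1/5}\rfloor$,*
$$L_r(W)\le\min W-(\max W-\min W).$$
*In particular, no relaxation as in Lemma 7.1 has a minimizer of the form $(s,-s)$.*

*Proof.* Choose an independent uniform sign $b_c$ for every set $c$ of four pixels. The test draws a uniform $c$ and uses the sign $b_c$. Put $\varepsilon=2/\lfloor\sqrt n\rfloor$ and $\kappa=21\varepsilon$.

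For fixed $p,q,s$, the ratio $\beta_{pq}(s)/\mu_{pq}$ is an average of $\binom{n-2}2$ independent signs. By Hoeffding's inequality, it exceeds $\varepsilon$ in absolute value with probability at most
$$2\exp\big(-(n-2)(n-3)/n\big)\le2e^{5-n}.$$
There are at most $n^22^n$ choices of $p,q,s$. So the test is $\varepsilon$-quiet with probability tending to one.

For large $n$ we have $1/\kappa\ge\sqrt n/50$. For a set $A$ of $r$ pixels and a labeling of $A$, Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_{c\subseteq A}b_cs^c\Big|>\frac1\kappa\Big]\le2\exp\Big(-\frac{12n}{2500\,r^4}\Big)\le2n^{-15r}.$$
There are at most $(2n)^r$ such choices. Hence we can fix the signs so that the test is quiet and
$$1+\kappa\sum_{c\subseteq A}b_cs^c\ge0\qquad\text{for all }|A|=r\text{ and all }s.\tag{4}$$

Let $W$ be given by (1). It has non-zero terms of degree four, so it is not constant. By Lemma 3.1 it is submodular, and $1-\varepsilon\le W\le1+13\varepsilon$.

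Define a linear functional $\tilde{\mathbb E}$ by $\tilde{\mathbb E}1=1$, by $\tilde{\mathbb E}s^c=\kappa b_c$ for $|c|=4$, and by zero on all other multilinear monomials. On functions of the pixels in $A$, it is the expectation under the density (4). It is thus non-negative on every non-negative function of at most $r$ pixels. Consequently
$$L_r(W)\le\tilde{\mathbb E}W=1-\kappa+6\varepsilon=1-15\varepsilon\le\min W-14\varepsilon.$$
Since $\max W-\min W\le14\varepsilon$, the inequality follows. Finally, a minimizer $(s,-s)$ would give $\min g=W(s)>L_r(W)$, contradicting Lemma 7.1. ∎

We now turn to arbitrary convex formulations. A *formulation* for a family of energies on $n$ pixels consists of

- a convex set $Q$;
- a point $v_s\in Q$ for each labeling $s$;
- an affine objective $\ell_W$ for each energy $W$ in the family,

such that $\ell_W(v_s)=W(s)$ for all $s$ and $\min_Q\ell_W=\min W$. It is *linear of size $M$* if $Q$ is a polyhedron with $M$ inequalities. It is *semidefinite of size $M$* if $Q$ is an affine section of the cone of positive semidefinite $M\times M$ matrices. By the factorization theorems [20, 25], the matrix with entries $W(s)-\min W$ then has non-negative rank, respectively positive semidefinite rank, at most $M+1$.

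**Theorem 7.3.** *Every linear formulation for the submodular energies with $k=4$ on $n$ pixels has size $2^{n^{\Omega(1)}}$.*

*Proof.* We use Theorem 1.7 of Kothari, Meka and Raghavendra [19]. Let $f\ge0$ be a function on $\{-1,+1\}^m$ with mean one. Let $\deg_+(f+1/m)$ be the least $d$ such that $f+1/m$ is a sum of non-negative functions of $d$ variables. There are absolute constants $c,C>0$ and, for $h=\lceil C\log m\rceil$, a function $\chi:\{0,1\}^h\times\{0,1\}^h\to\{-1,+1\}$ such that the matrix
$$M_f(x,y)=f\big(\chi(x_1,y_1),\dots,\chi(x_m,y_m)\big)$$
has non-negative rank at least $2^{ch(\deg_+(f+1/m)-8\deg f)}$.

Take the largest $m$ with $m2^h\le n$, so that $m=n^{\Omega(1)}$. Let $W$ be the energy of Theorem 7.2 on $m$ pixels. Put $f=(W-\min W)/a$, where $a$ is the mean of $W-\min W$. Then $0<a\le14\varepsilon$, so $\tilde{\mathbb E}f\le-1$. It follows that $\deg_+(f+1/m)>r$.

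Index $m2^h$ of the $n$ pixels by pairs $(p,z)$ with $z\in\{0,1\}^h$. For each $y$, place a copy of $W$ on the pixels $(p,y_p)$. This copy is submodular. For each $x$, give pixel $(p,z)$ the label $\chi(x_p,z)$, and label any unused pixels $+1$. These energies and labelings give the submatrix $aM_f$. Its non-negative rank is at least $2^{ch(r-32)}=2^{n^{\Omega(1)}}$. ∎

A *pseudo-expectation of degree $d$* is a linear functional on multilinear polynomials of degree at most $d$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le d/2$. The sum of squares bound of degree $d$ is the least value of $\tilde{\mathbb E}W$.

**Theorem 7.4.** *(a) For every $\delta>0$ and infinitely many $m$, there is a submodular energy on $m$ pixels, with non-negative potentials and $k=5$, whose minimum is at least $1-\delta$ and whose sum of squares bound of degree $\Omega_\delta(m^{1/6})$ is at most $\delta$.*

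*(b) Every semidefinite formulation for the submodular energies with $k=5$ on $n$ pixels has size $2^{n^{\Omega(1)}}$.*

*Proof.* (a) Grigoriev [12] and Schoenebeck [22] proved the following. For every $\eta>0$ there is an $\alpha>0$ such that, for all large $N$, some 3-XOR system on $N$ variables has value at most $\frac12+\eta$ and has a pseudo-expectation of degree $\alpha N$ with $\tilde{\mathbb E}[b\,x_ux_vx_w]=1$ for every equation.

Apply Section 4 to this system with $\varepsilon=9\eta$. The resulting energy has $m=5N^6$ pixels, is submodular, and has minimum at least $1-\varepsilon$. Substitute for each pixel the product of its six variables. This gives a pseudo-expectation on the pixels, of degree $d=4\lfloor\alpha N/24\rfloor$.

For each equation we have $\tilde{\mathbb E}(b\,x_ux_vx_w-1)^2=0$. By the Cauchy–Schwarz inequality, a product of ten such signed monomials also has pseudo-expectation one. Thus $\tilde{\mathbb E}\beta=1$. Since $|\tilde{\mathbb E}s_ps_q|\le1$, we get $\tilde{\mathbb E}W\le20\varepsilon$. Take $\varepsilon\le\delta/20$.

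(b) We use Theorem 1.10 of the preprint of Kothari and Lin [18], with its parameter $p$ equal to $d/4$. Let $f:\{-1,+1\}^m\to[0,1]$, and let $8\le d\le m$ be a multiple of four. Let $D$ be a function such that $h\mapsto\mathbb E_s[D(s)h(s)]$ is a pseudo-expectation of degree $d$. Let $T_\rho$, for $0<\rho<1$, multiply the terms of degree $j$ by $\rho^j$. Suppose $\mathbb E_s[D\cdot T_\rho f]<-\zeta$ with $0<\zeta\le1$. Then, for $n\ge2m$, the matrix $f(s_A)$, indexed by the $m$-subsets $A$ of $[n]$ and by $s\in\{-1,+1\}^n$, has positive semidefinite rank at least
$$\Big(\frac{c\,n\log(1/\rho)}{m\log^2d}\Big)^{d/8}\frac{\zeta}{2\|D\|_\infty},\tag{5}$$
where $c>0$ is an absolute constant.

Take the energy of (a) with $\varepsilon=1/100$ and the largest $N$ for which $m^{10}\le n$. Put $f=(W-\min W)/3$, which takes values in $[0,1]$, and put
$$D(s)=\sum_{|A|\le d}\tilde{\mathbb E}[s^A]\,s^A.$$
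By Cauchy–Schwarz every coefficient has absolute value at most one, so $\|D\|_\infty\le(m+1)^d$. For $\rho=0.99$,
$$\tilde{\mathbb E}T_\rho W\le1-\rho^5+20\varepsilon\le\tfrac14,$$
while $\min W\ge0.99$. We may therefore take $\zeta=1/5$. Since $n\ge m^{10}$, the bound (5) is at least $2^{d/8}/10$ for large $n$, and $d=\Omega(n^{1/60})$. Up to the factor 3, each row of the matrix is $W'-\min W'$ for a submodular copy $W'$ of $W$. The factorization theorem completes the proof. ∎

## 8. Conclusion

AC requires each potential to be submodular for its exactness guarantee. For cliques of size at most three, this can be weakened to submodularity of the whole energy without losing weak persistence. Unless P = NP, it cannot be weakened in this way from size five on, or from size four on in the presence of order constraints.

One case is not resolved. For unconstrained energies with $k=4$ we rule out small linear programs and clique-wise submodular relaxations, but not all polynomial time algorithms. Our reductions rely on large gaps in the maxima of $\beta_{pq}$. For four positions without order constraints, $\beta_{pq}$ is a bilinear form on a cube, and Grothendieck's inequality approximates its maximum within a small constant factor. We do not know whether a semidefinite program solves this case.

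Our energies are also far from local, and this is necessary. Suppose that, in an unconstrained energy, the cliques through any two pixels cover only $O(\log n)$ pixels. Then Lemma 2.1 can be checked by enumeration, and both guarantees can be met.
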